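# Statistical inference with implicit SGD: asymptotic normality from one convexity inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Lee and Won (2022) proved that the last iterate of implicit stochastic gradient descent (ISGD) is asymptotically normal without assuming a generalized linear model. We give a short, self-contained proof. An elementary convexity inequality is applied twice: once against the minimizer, which gives the rate, and once against a weighted sum of i.i.d. vectors, which gives the limit law. The proof needs no approximation by explicit SGD, no almost sure convergence, and no limit theorem for martingales or stochastic approximation. It covers more learning rates than the original theorem and yields a linear representation of the iterate in mean square. We also give short proofs of the accompanying non-asymptotic error bound and of the consistency of the on-line covariance estimators.

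## 1. Introduction

We wish to estimate the minimizer $\theta_\star\in\mathbb R^p$ of
$$L(\theta)=\mathbf E[\ell(Z,\theta)]$$
from independent copies $Z_1,Z_2,\dots$ of $Z$, where $\ell$ is convex in $\theta$. Explicit SGD (Robbins and Monro, 1951) evaluates each new sample gradient at the old iterate. ISGD evaluates it at the new one:
$$\theta_n=\theta_{n-1}-\gamma_n\nabla\ell(Z_n,\theta_n).\tag{1}$$
Equivalently, $\theta_n$ minimizes $\ell(Z_n,\theta)+\|\theta-\theta_{n-1}\|^2/(2\gamma_n)$. This makes the method stable under large step sizes. It also complicates the distribution theory, since the point at which the gradient is evaluated depends on $Z_n$.

Toulis and Airoldi (2017) studied the limit law of $\theta_n$ in generalized linear models. Toulis et al. (2021) treated an idealized iteration that uses the proximity operator of the unknown function $L$. Asi and Duchi (2019) proved asymptotic normality of the averaged iterates. The general theorem for $\theta_n$ itself is Theorem 4.3 of Lee, Lee and Won (2022), henceforth LLW, who base their confidence intervals for the last iterate on it.

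Theirs is the only proof we know in this generality. It writes an implicit step as an explicit step plus a remainder and bounds the moments of that remainder. It then derives a non-asymptotic error bound, imports almost sure convergence, and verifies the hypotheses of the central limit theorem of Fabian (1968).

For explicit schemes, comparison with a linear recursion or a weighted i.i.d. sum is classical (Kersting, 1977; Polyak and Juditsky, 1992). Haque et al. (2026) make it quantitative, assuming third moments and a Hölder-type linearization error. Flamand and Brunel (2026) obtain normality of explicit SGD through a diffusion limit. These results assume conditionally centered noise, so applying them to (1) would again require an estimate of the remainder.

Our aim is to carry out the comparison without any such estimate. Convexity lets us move the implicit gradient into the coefficient of $\gamma_n^2$. There it only has to converge, at no particular rate, and Fatou's lemma finishes the job.

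**Contributions.** (i) We prove LLW's normality theorem from two lemmas of a few lines each and textbook facts on weak convergence (Theorem 4.2). (ii) The same proof widens the range of learning rates and gives a mean-square linear representation. (iii) We recover LLW's error bound for $\theta_n$ and their consistency results for plug-in estimators (Theorems 4.1 and 4.3). Neither is needed for (i). Table 1 compares the two proofs of normality.

*Table 1. Ingredients and scope of the two proofs, for $\gamma_n=\gamma_1n^{-\gamma}$.*

| | LLW | This paper |
|---|---|---|
| Implicit gradient | moment bounds on a remainder | convergence in probability |
| Almost sure convergence | cited | not used |
| Source of normality | Fabian's theorem | characteristic function of an independent sum |
| Exponents below one | $\gamma\in(1/2,1)$ | $\gamma\in(0,1)$ |
| Condition when $\gamma=1$ | $\lambda\gamma_1\ge e^2-1$ | $\lambda\gamma_1>1$ |

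## 2. Preliminary

The starting point $\theta_0$ is fixed, and $\mathcal F_n=\sigma(Z_1,\dots,Z_n)$. We work under the assumptions of LLW, in which $\theta_\star$ is a minimizer of $L$.

**Assumption A1.** Each $\ell(z,\cdot)$ is finite and convex on $\mathbb R^p$, and each $\ell(\cdot,\theta)$ is integrable.

**Assumption A2.** Almost surely, $\ell(Z,\cdot)$ is continuously differentiable and
$$\|\nabla\ell(Z,\theta)-\nabla\ell(Z,\theta_\star)\|\le\beta(Z)\|\theta-\theta_\star\|\quad\text{for all }\theta,$$
where $\mathbf E\beta^2(Z)=\beta_0^2<\infty$.

**Assumption A3.** Almost surely, for all $\theta$,
$$\ell(Z,\theta)\ge\ell(Z,\theta_\star)+\nabla\ell(Z,\theta_\star)^T(\theta-\theta_\star)+\tfrac12(\theta-\theta_\star)^T\Lambda(Z)(\theta-\theta_\star),$$
where $\Lambda(Z)\succeq0$ and $\lambda=\lambda_{\min}(\mathbf E\Lambda(Z))>0$.

**Assumption A4.** $\mathbf E\|\nabla\ell(Z,\theta_\star)\|^2\le\sigma^2<\infty$.

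**Remark 2.1.** Assumptions A2 and A3 compare $\theta$ with $\theta_\star$ only, and we use them only in this form. In particular, we do not need the Lipschitz bound between $\theta_{n-1}$ and $\theta_n$ that enters the proof of LLW's Proposition 3.1.

The learning rate is $\gamma_n=\gamma_1n^{-\gamma}$ with $\gamma_1>0$ and $\gamma\in(0,1]$. For $n\ge2$ put $\kappa_n=\gamma_n^{-1}-\gamma_{n-1}^{-1}$. Then
$$\kappa_n\to\kappa:=\begin{cases}0,&\gamma<1,\\ 1/\gamma_1,&\gamma=1.\end{cases}$$
Thus the condition $\lambda>\kappa$ is automatic when $\gamma<1$, and means $\lambda\gamma_1>1$ when $\gamma=1$.

**Notation.** We write
$$a_n=\nabla\ell(Z_n,\theta_n),\qquad b_n=\nabla\ell(Z_n,\theta_{n-1}),\qquad \xi_n=\nabla\ell(Z_n,\theta_\star).$$
The $\xi_n$ are i.i.d., and $\mathcal I=\mathbf E[\xi_1\xi_1^T]$. For matrices, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle_F$ are the Frobenius norm and inner product. The symbols $O$ and $o$ apply only to deterministic quantities.

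## 3. Comparison of ISGD with a moving point

The following deterministic inequality compares one implicit step with an arbitrary step taken from another point.

**Lemma 3.1 (Comparison).** *Let $f$ be convex and differentiable, and let $h>0$. Suppose $x^+=x-ha$ with $a=\nabla f(x^+)$, and put $b=\nabla f(x)$. For any $y,v\in\mathbb R^p$, the point $y^+=y-hv$ satisfies*
$$\|x^+-y^+\|^2\le\|x-y\|^2-2h\big[f(x)-f(y)-v^T(x-y)\big]+h^2\rho,\tag{2}$$
*where*
$$\rho=\|v\|^2+\|b-v\|^2-\|a-b+v\|^2.$$

For $v=0$ we have $\rho\le\|b\|^2$, and (2) gives the one-step bound of Asi and Duchi (2019, Lemma 3.4 of the arXiv version). Moving comparators are familiar from online learning (Hall and Willett, 2013; Campolongo and Orabona, 2021).

What matters here is to retain the negative square in $\rho$. When $a$, $b$ and $v$ are all close to the same noise vector, that square cancels $\|v\|^2$. This cancellation turns an inequality about the size of the error into one that identifies its distribution.

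The resulting recursions are solved by a form of the lemma of Chung (1954).

**Lemma 3.2.** *Let $\mu>\kappa$, and let $x_n\in[0,\infty)$ satisfy*
$$x_n\le(1-\mu\gamma_n)x_{n-1}+c_n\gamma_n^2$$
*for all large $n$. If $\limsup c_n<\infty$, then $x_n=O(\gamma_n)$. If $\limsup c_n\le0$, then $x_n=o(\gamma_n)$.*

Both lemmas are proved in Appendix B.

## 4. Strongly convex objectives

### 4.1 Stability

Holding the comparison point at $\theta_\star$ gives the rate of convergence.

**Proposition 4.1.** *Under Assumptions A1–A4, if $\lambda>\kappa$, then $\mathbf E\|\theta_n-\theta_\star\|^2=O(\gamma_n)$.*

This is all that inference requires. The same recursion also gives the bound of LLW's Theorem 4.1, with different constants and no restriction on $\gamma_1$. Let $\phi_\gamma(n)=\int_1^nt^{-\gamma}dt$.

**Theorem 4.1 (Non-asymptotic error bound).** *Under Assumptions A1–A4, for $\gamma\in(1/2,1]$ and any $\gamma_1>0$, there are constants $K_1$ and $D$ such that, for all $n\ge1$,*
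$$\mathbf E\|\theta_n-\theta_\star\|^2\le K_1n^{-\gamma}+\exp\!\big(-\tfrac12\log(1+2\lambda\gamma_1)\,\phi_\gamma(n)\big)\big(\|\theta_0-\theta_\star\|^2+D\big).$$

Explicit values of $K_1$ and $D$ appear in Appendix A.3.

### 4.2 Inference

**Asymptotic normality.** One further assumption is needed.

**Assumption B1.** $L$ is twice differentiable at $\theta_\star$, with Hessian $H$.

Assumption A3 forces $H\succeq\lambda I$. For symmetric $A$, define the Lyapunov map $T_A(X)=AX+XA-\kappa X$. If $A\succeq\delta I$ with $2\delta>\kappa$, then $\langle X,T_A(X)\rangle_F\ge(2\delta-\kappa)\|X\|_F^2$. Hence $T_A$ is invertible and
$$\|X\|_F\le(2\delta-\kappa)^{-1}\|T_A(X)\|_F.\tag{3}$$
For $\lambda>\kappa$ we may therefore set $S=T_H^{-1}(\mathcal I)$.

Our second comparison point is $\theta_\star+u_n$, where
$$u_0=0,\qquad u_n=u_{n-1}-\gamma_n(Hu_{n-1}+\xi_n).\tag{4}$$

**Theorem 4.2 (Asymptotic normality).** *Under Assumptions A1–A4 and B1, if $\lambda>\kappa$, then*

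*(a) $\gamma_n^{-1}\mathbf E[u_nu_n^T]\to S$ and $\gamma_n^{-1/2}u_n\xrightarrow{d}\mathcal N_p(0,S)$;*

*(b) $\mathbf E\|\theta_n-\theta_\star-u_n\|^2=o(\gamma_n)$.*

*Consequently,*
$$n^{\gamma/2}(\theta_n-\theta_\star)\xrightarrow{d}\mathcal N_p(0,\Sigma),\qquad\Sigma=\gamma_1S.$$

In LLW's notation $\mathcal L_P(X)=\frac12(PX+XP)$, we have $\gamma_1T_H=\mathcal L_{2\gamma_1H-\kappa\gamma_1I}$. Thus
$$\Sigma=\begin{cases}\gamma_1^2\,\mathcal L^{-1}_{2\gamma_1H-I}(\mathcal I),&\gamma=1,\\ \gamma_1^2\,\mathcal L^{-1}_{2\gamma_1H}(\mathcal I),&\gamma<1,\end{cases}$$
which is their covariance matrix. Since $e^2-1>1$, Theorem 4.2 contains all of their Theorem 4.3. Their Lindeberg condition need not be assumed. The whole proof consists of Appendices A.1, A.2, A.4 and B.

**Estimation of the asymptotic covariance matrix.** LLW, following Chen et al. (2020), estimate $H$ and $\mathcal I$ by
$$\hat H_n=\frac1n\sum_{k=1}^n\nabla^2\ell(Z_k,\theta_{k-1}),\qquad \hat I_n=\frac1n\sum_{k=1}^nb_kb_k^T.$$
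We keep two of their three additional assumptions. The third, a second-moment bound on $\nabla^2\ell(Z,\theta_\star)$, follows from A2.

**Assumption B2.** There are constants $C_1,C_2\ge0$ such that, for all $n$,
$$\mathbf E\big[\|b_n-\nabla L(\theta_{n-1})\|^4\mid\mathcal F_{n-1}\big]\le C_1+C_2\|\theta_{n-1}-\theta_\star\|^4.$$

**Assumption B3.** There is a constant $M$ such that, almost surely, $\ell(Z,\cdot)$ is twice differentiable and $\|\nabla^2\ell(Z,\theta)-\nabla^2\ell(Z,\theta_\star)\|\le M\|\theta-\theta_\star\|$ for all $\theta$.

**Theorem 4.3 (Consistency of the plug-in estimators).** *Suppose Assumptions A1–A4 and B1–B3 hold and $\lambda>\kappa$. Fix $\delta\in(\kappa/2,\lambda_{\min}(H)]$, and obtain $\tilde H_n$ from $\hat H_n$ by replacing each eigenvalue $d$ with $\max(d,\delta)$. Then*
$$\mathbf E\big\|\gamma_1T_{\tilde H_n}^{-1}(\hat I_n)-\Sigma\big\|=O(\gamma_n^{1/2}),\qquad \mathbf E\big\|\tilde H_n^{-1}\hat I_n\tilde H_n^{-1}-H^{-1}\mathcal IH^{-1}\big\|=O(\gamma_n^{1/2}).$$

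The two statements contain LLW's Theorem 4.4 and Corollary 4.1, respectively.

## 5. Conclusion

The inequality that gives the convergence rate of ISGD also gives its limit law, once the comparison point is driven by the same noise as the iterate. Only function values appear in its first-order term, so a second-order expansion of $L$ at the minimizer suffices.

Working with function values has a cost when $\gamma=1$. Our condition $\lambda\gamma_1>1$ is weaker than the one in LLW's normality theorem, but stronger than the classical threshold $2\gamma_1\lambda_{\min}(H)>1$ for explicit schemes. We have not revisited LLW's error bounds for averaged iterates or for objectives without strong convexity.

## References

Asi, H. and Duchi, J. C. (2019). Stochastic (approximate) proximal point methods: Convergence, optimality, and adaptivity. *SIAM J. Optim.* 29, 2257–2290. arXiv:1810.05633.

Billingsley, P. (1999). *Convergence of Probability Measures*, 2nd ed. Wiley.

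Campolongo, N. and Orabona, F. (2021). A closer look at temporal variability in dynamic online learning. arXiv:2102.07666.

Chen, X., Lee, J. D., Tong, X. T. and Zhang, Y. (2020). Statistical inference for model parameters in stochastic gradient descent. *Ann. Statist.* 48, 251–273.

Chung, K. L. (1954). On a stochastic approximation method. *Ann. Math. Statist.* 25, 463–483.

Fabian, V. (1968). On asymptotic normality in stochastic approximation. *Ann. Math. Statist.* 39, 1327–1332.

Flamand, K. and Brunel, V.-E. (2026). Functional central limit theorem for stochastic gradient descent. arXiv:2602.15538.

Hall, E. C. and Willett, R. M. (2013). Dynamical models and tracking regret in online convex programming. arXiv:1301.1254.

Haque, S. U., Wang, Z., Zhang, Z. and Maguluri, S. T. (2026). How accurately can a Gaussian approximate stochastic approximation iterates? arXiv:2602.13906.

Kersting, G. (1977). Almost sure approximation of the Robbins-Monro process by sums of independent random variables. *Ann. Probab.* 5, 954–965.

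Lee, Y., Lee, S. and Won, J.-H. (2022). Statistical inference with implicit SGD: proximal Robbins-Monro vs. Polyak-Ruppert. *ICML*. arXiv:2206.12663.

Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30, 838–855.

Robbins, H. and Monro, S. (1951). A stochastic approximation method. *Ann. Math. Statist.* 22, 400–407.

Toulis, P. and Airoldi, E. M. (2017). Asymptotic and finite-sample properties of estimators based on stochastic gradients. *Ann. Statist.* 45, 1694–1727.

Toulis, P., Horel, T. and Airoldi, E. M. (2021). The proximal Robbins–Monro method. *J. R. Stat. Soc. B* 83, 188–212.

## A. Proofs of main results

### A.1 Preliminary

Translate so that $\theta_\star=0$ and $L(0)=0$, and write $m_n=\mathbf E\|\theta_n\|^2$. By A2, A4 and dominated convergence, $\nabla L(x)=\mathbf E\nabla\ell(Z,x)$. Hence $\mathbf E\xi_n=0$ and $\|\nabla L(x)\|\le\beta_0\|x\|$. Together with A3, this gives
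$$\tfrac\lambda2\|x\|^2\le L(x)\le\tfrac{\beta_0}2\|x\|^2.\tag{A.1}$$
Assumption A2 also gives
$$\mathbf E\|b_n-\xi_n\|^2\le\beta_0^2m_{n-1},\qquad \mathbf E\|a_n-\xi_n\|\le\beta_0m_n^{1/2},\tag{A.2}$$
the first by independence of $Z_n$ and $\theta_{n-1}$, the second by Cauchy–Schwarz. Finally,
$$|\ell(Z_n,x)-\ell(Z_n,0)|\le\|\xi_n\|\|x\|+\tfrac12\beta(Z_n)\|x\|^2.$$
So if $x$ is square integrable and $\mathcal F_{n-1}$-measurable, then $\ell(Z_n,x)-\ell(Z_n,0)$ is integrable with conditional mean $L(x)$.

Besides Lévy's continuity theorem and Slutsky's lemma, we use two standard facts about nonnegative random variables $X_n\xrightarrow{d}X$ (Billingsley, 1999, Section 3).

**(F1)** $\mathbf EX\le\liminf\mathbf EX_n$ (Fatou's lemma).

**(F2)** If all means are finite and $\mathbf EX_n\to\mathbf EX$, then $\{X_n\}$ is uniformly integrable. In particular, $\mathbf E[X_n\mathbf 1_{E_n}]\to0$ whenever $P(E_n)\to0$.

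### A.2 Proof of Proposition 4.1

Apply Lemma 3.1 with $f=\ell(Z_n,\cdot)$, $h=\gamma_n$, $x=\theta_{n-1}$ and $y=v=0$. Taking expectations shows inductively that $m_n<\infty$. By (A.1) and (A.2),
$$\begin{aligned}m_n&\le m_{n-1}-2\gamma_n\mathbf EL(\theta_{n-1})+\gamma_n^2\mathbf E\|b_n\|^2\\&\le(1-\lambda\gamma_n)m_{n-1}+2\gamma_n^2(\beta_0^2m_{n-1}+\sigma^2).\end{aligned}\tag{A.3}$$
Fix $\mu\in(\kappa,\lambda)$. For large $n$ the right side is at most $(1-\mu\gamma_n)m_{n-1}+2\sigma^2\gamma_n^2$, and Lemma 3.2 applies. ∎

### A.3 Proof of Theorem 4.1

We first rederive the stability bound of Asi and Duchi (2019). Convexity gives $\theta_n^T(a_n-\xi_n)\ge0$, so
$$\|\theta_n\|\le\|\theta_n+\gamma_n(a_n-\xi_n)\|=\|\theta_{n-1}-\gamma_n\xi_n\|.$$
Hence $m_n\le m_{n-1}+\sigma^2\gamma_n^2$, and so $m_n\le r^2:=m_0+\sigma^2\sum_k\gamma_k^2$. With $G=2(\beta_0^2r^2+\sigma^2)$, inequality (A.3) becomes
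$$m_n\le(1-\lambda\gamma_n)m_{n-1}+G\gamma_n^2.\tag{A.4}$$
Put $q=\frac12\log(1+2\lambda\gamma_1)<\lambda\gamma_1$ and $s_n=\sum_{k\le n}k^{-\gamma}\ge\phi_\gamma(n)$. Note that $1-\lambda\gamma_n\le\exp(-qn^{-\gamma})$.

*Case $\lambda>\kappa$.* Let $K=2G/(\lambda-\kappa)$. Choose $n_0\ge1$ so that $\lambda\gamma_n\le1$ and $\kappa_n\le(\lambda+\kappa)/2$ for $n>n_0$. Since $\gamma_n-(1-\lambda\gamma_n)\gamma_{n-1}=(\lambda-\kappa_n)\gamma_n\gamma_{n-1}$, inequality (A.4) gives
$$m_n-K\gamma_n\le(1-\lambda\gamma_n)(m_{n-1}-K\gamma_{n-1}),\qquad n>n_0.$$
Thus $m_n\le K\gamma_n+r^2e^{-q(s_n-s_{n_0})}$. This also holds for $n\le n_0$, because $m_n\le r^2$. Take $K_1=K\gamma_1$ and $D=r^2e^{qs_{n_0}}$.

*Case $\lambda\le\kappa$.* Here $\gamma=1$ and $q<1$. Iterating (A.4) gives
$$m_n\le e^{-qs_n}\Big(m_0+G\sum_{k\le n}\gamma_k^2e^{qs_k}\Big).$$
Since $s_k\le1+\log k$, take $K_1=0$ and $D=e^qG\gamma_1^2\sum_{k\ge1}k^{q-2}<\infty$. ∎

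### A.4 Proof of Theorem 4.2

**Part (a).** Let $A_n=I-\gamma_nH$, so that $0\preceq A_n\preceq(1-\lambda\gamma_n)I$ for large $n$. By (4), the covariance $V_n=\mathbf E[u_nu_n^T]$ satisfies $V_n=A_nV_{n-1}A_n+\gamma_n^2\mathcal I$. Therefore
$$V_n-\gamma_nS=A_n(V_{n-1}-\gamma_{n-1}S)A_n+\big[\gamma_n^2\mathcal I-\gamma_n\gamma_{n-1}(HS+SH-\kappa_nS-\gamma_nHSH)\big].$$
The bracket is $o(\gamma_n^2)$ because $T_H(S)=\mathcal I$. Lemma 3.2, applied to $\|V_n-\gamma_nS\|$, gives $V_n/\gamma_n\to S$.

Next, $u_n=-\sum_{k\le n}W_{nk}\xi_k$ with symmetric weights $W_{nk}=\gamma_kA_n\cdots A_{k+1}$. Put $w_n=\max_k\|W_{nk}\|$ and $\omega_n=\sum_k\|W_{nk}\|^2$. For large $n$,
$$w_n\le\max\{(1-\lambda\gamma_n)w_{n-1},\gamma_n\},\qquad \omega_n\le(1-\lambda\gamma_n)\omega_{n-1}+\gamma_n^2.$$
Eventually $1-\lambda\gamma_n\le1-\kappa_n\gamma_n=\gamma_n/\gamma_{n-1}$, so the first inequality gives $w_n=O(\gamma_n)$. By Lemma 3.2, the second gives $\omega_n=O(\gamma_n)$.

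Fix $t\in\mathbb R^p$. The vectors $t_{nk}=-\gamma_n^{-1/2}W_{nk}t$ thus tend to zero uniformly in $k$, and $\sum_k\|t_{nk}\|^2$ is bounded. The characteristic function $\chi$ of $\xi_1$ satisfies $\log\chi(s)=-\frac12s^T\mathcal Is+o(\|s\|^2)$ as $s\to0$. Hence
$$\mathbf E\exp\big(i\gamma_n^{-1/2}t^Tu_n\big)=\prod_{k\le n}\chi(t_{nk})=\exp\Big(-\frac{t^TV_nt}{2\gamma_n}+o(1)\Big)\to\exp\big(-\tfrac12t^TSt\big).$$
This proves (a).

**Part (b).** Let $d_n=\mathbf E\|\theta_n-u_n\|^2$, and define
$$\Delta(x,y)=\tfrac\lambda2\|x-y\|^2-\big[L(x)-L(y)-y^TH(x-y)\big].$$
Apply Lemma 3.1 as in Appendix A.2, but with $y=u_{n-1}$ and $v=v_n:=Hu_{n-1}+\xi_n$, so that $y^+=u_n$. Since $\mathbf E[\xi_n\mid\mathcal F_{n-1}]=0$, taking expectations gives
$$d_n\le(1-\lambda\gamma_n)d_{n-1}+\gamma_n^2\Big(\mathbf E\rho_n+\frac{2\,\mathbf E\Delta(\theta_{n-1},u_{n-1})}{\gamma_n}\Big),$$
where
$$\rho_n=\|v_n\|^2+\|b_n-v_n\|^2-\|a_n-b_n+v_n\|^2.$$
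By Lemma 3.2, it suffices to show that each of the two terms in the large parentheses has nonpositive upper limit.

*The first term.* By (A.2), Proposition 4.1 and part (a), the differences $b_n-\xi_n$ and $v_n-\xi_n$ tend to zero in $L^2$, and $a_n-\xi_n$ tends to zero in $L^1$. Hence
$$\mathbf E\|v_n\|^2\to\mathbf E\|\xi_1\|^2,\qquad \mathbf E\|b_n-v_n\|^2\to0,\qquad a_n-b_n+v_n\xrightarrow{d}\xi_1.$$
By (F1), $\limsup\mathbf E\rho_n\le0$.

*The second term.* Write $\tau=\|x\|+\|y\|$ and fix $\varepsilon>0$. By B1, the bracket in the definition of $\Delta$ equals $\frac12(x-y)^TH(x-y)+o(\tau^2)$ as $\tau\to0$. Since $H\succeq\lambda I$, there is $\eta>0$ such that
$$\Delta(x,y)\le\varepsilon\tau^2\quad\text{whenever }\tau\le\eta.$$
For all $x$ and $y$, (A.1) gives
$$\Delta(x,y)\le-\lambda x^Ty+\tfrac{\lambda+\beta_0}2\|y\|^2+y^TH(x-y)\le C\tau\|y\|$$
for a constant $C$. Put $\tau_n=\|\theta_n\|+\|u_n\|$. These two bounds and Cauchy–Schwarz yield
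$$\frac{\mathbf E\Delta(\theta_n,u_n)}{\gamma_n}\le\varepsilon\,\frac{\mathbf E\tau_n^2}{\gamma_n}+C\Big(\frac{\mathbf E\tau_n^2}{\gamma_n}\Big)^{1/2}\Big(\mathbf E\Big[\frac{\|u_n\|^2}{\gamma_n}\mathbf 1_{\{\tau_n>\eta\}}\Big]\Big)^{1/2}.$$
By Proposition 4.1 and part (a), $\mathbf E\tau_n^2/\gamma_n$ is bounded, so $P(\tau_n>\eta)\to0$. Part (a) and (F2) then show that the last factor tends to zero. Since $\varepsilon$ is arbitrary and $\gamma_{n-1}/\gamma_n\to1$, the second term also has nonpositive upper limit. This proves (b).

Finally, $n^{\gamma/2}=(\gamma_1/\gamma_n)^{1/2}$, so (a), (b) and Slutsky's lemma give the limit law of $\theta_n$. ∎

### A.5 Proof of Theorem 4.3

*Moments at the minimizer.* Assumption A2 gives $\|\nabla^2\ell(Z,0)\|\le\beta(Z)$ and, by dominated convergence, $\mathbf E\nabla^2\ell(Z,0)=H$. By (A.2) and Proposition 4.1,
$$(b_n-\nabla L(\theta_{n-1}))\mathbf 1_{\{\|\theta_{n-1}\|\le1\}}\xrightarrow{d}\xi_1.$$
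So B2 and (F1) give $\mathbf E\|\xi_1\|^4\le C_1+C_2$. The i.i.d. sequences $\nabla^2\ell(Z_k,0)$ and $\xi_k\xi_k^T$ therefore have finite second moments. Their sample means are within $O(n^{-1/2})$ of $H$ and $\mathcal I$ in $L^1$.

*The two averages.* As in Chen et al. (2020), we compare each summand with its value at the minimizer. By B3, (A.2) and Cauchy–Schwarz,
$$\mathbf E\|\nabla^2\ell(Z_k,\theta_{k-1})-\nabla^2\ell(Z_k,0)\|\le Mm_{k-1}^{1/2}=O(\gamma_k^{1/2}),$$
$$\mathbf E\|b_kb_k^T-\xi_k\xi_k^T\|\le\beta_0^2m_{k-1}+2\sigma\beta_0m_{k-1}^{1/2}=O(\gamma_k^{1/2}).$$
Both $n^{-1}\sum_{k\le n}\gamma_k^{1/2}$ and $n^{-1/2}$ are $O(\gamma_n^{1/2})$. Hence
$$\mathbf E\|\hat H_n-H\|_F+\mathbf E\|\hat I_n-\mathcal I\|_F=O(\gamma_n^{1/2}).\tag{A.5}$$

*The estimators.* Raising the eigenvalues is the usual projection onto $\{A\succeq\delta I\}$, and it cannot increase the error. Indeed, $\tilde H_n-\hat H_n\succeq0$ and $(\tilde H_n-\hat H_n)(\tilde H_n-\delta I)=0$, so
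$$\langle\hat H_n-\tilde H_n,\tilde H_n-H\rangle_F=\langle\tilde H_n-\hat H_n,H-\delta I\rangle_F\ge0.$$
It follows that $\|\tilde H_n-H\|_F\le\|\hat H_n-H\|_F$.

Put $\hat S_n=T_{\tilde H_n}^{-1}(\hat I_n)$. Then
$$T_{\tilde H_n}(\hat S_n-S)=\hat I_n-\mathcal I-(\tilde H_n-H)S-S(\tilde H_n-H),$$
and (3) gives
$$\|\hat S_n-S\|_F\le\frac{\|\hat I_n-\mathcal I\|_F+2\|S\|\,\|\hat H_n-H\|_F}{2\delta-\kappa}.$$
Likewise, the identity $\tilde H_n^{-1}-H^{-1}=\tilde H_n^{-1}(H-\tilde H_n)H^{-1}$ gives
$$\|\tilde H_n^{-1}\hat I_n\tilde H_n^{-1}-H^{-1}\mathcal IH^{-1}\|\le\delta^{-2}\|\hat I_n-\mathcal I\|_F+2\delta^{-3}\|\mathcal I\|\,\|\hat H_n-H\|_F.$$
Take expectations and apply (A.5). ∎

## B. Proofs of technical lemmas

**Proof of Lemma 3.1.** Use the tangent inequality at $x^+$ and then at $x$:
$$f(y)\ge f(x^+)+a^T(y-x^+)\ge f(x)-h\,a^Tb+a^T(y-x)+h\|a\|^2.$$
Thus $a^T(x-y)\ge f(x)-f(y)-h\,a^T(b-a)$. Substituting this in
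$$\|x^+-y^+\|^2=\|x-y\|^2-2h(a-v)^T(x-y)+h^2\|a-v\|^2$$
gives (2), because
$$2a^T(b-a)+\|a-v\|^2=\|v\|^2+2a^T(b-v)-\|a\|^2=\rho.\qquad∎$$

**Proof of Lemma 3.2.** Choose any $K>0$ with $\limsup c_n<K(\mu-\kappa)$. Put $\alpha_n=(\mu-\kappa_n)\gamma_{n-1}$, so that $(1-\mu\gamma_n)\gamma_{n-1}=(1-\alpha_n)\gamma_n$. For large $n$ we have $0<\alpha_n<1$ and $c_n\gamma_n\le K\alpha_n$. Dividing the recursion by $\gamma_n$ then gives
$$\frac{x_n}{\gamma_n}-K\le(1-\alpha_n)\Big(\frac{x_{n-1}}{\gamma_{n-1}}-K\Big).$$
Since $\sum_n\alpha_n=\infty$, we obtain $\limsup x_n/\gamma_n\le K$. If $\limsup c_n\le0$, every $K>0$ is admissible. ∎
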